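\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\title{A short proof of near minimax de-noising\\ by operator adapted wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoo and Owhadi \cite{YO} showed that truncating the gamblet (operator adapted
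wavelet) expansion of noisy data $u+\zeta$ is minimax optimal in energy norm,
up to a constant factor, when the prior information is an $L^2$ bound on
$\cL u$ for an elliptic operator $\cL$. We give a short, self-contained proof.
It combines a Poincar\'e inequality, an inverse inequality and a comparison of
the volumes of two balls. It needs neither the covariance of the gamblet
coefficients of the noise nor any theorem of minimax theory. The theorem of
\cite{YO} also bounds the energy of the estimator with high probability. We show
that this bound is false as printed, and prove a corrected bound that is optimal
up to a constant.
\end{abstract}

\section{Introduction}
\cite{Donoho95,DJ98} established that shrinking the wavelet coefficients of noisy
data gives nearly optimal estimates of smooth signals. \cite{DLM} proved that
truncated series estimators come within a constant factor of the minimax risk on
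ellipsoids, and \cite{DM} extended this to inverse problems written in a singular
basis. \cite{YO} obtained a result of the same kind for solutions of elliptic
equations, with the singular basis replaced by the gamblets of
\cite{Owhadi17,OS17,OS19}, which are much cheaper to compute.

The purpose of this paper is to simplify the proof of that result,
\cite[Thm.~4.1]{YO}. (Our numbered references to \cite{YO}, and our comments on
it, concern the preprint of May 2018.)

The setting is the following. Let $s,d\geq 1$ be integers, let
$\Omega\subset\R^d$ be a regular bounded domain, and let
\begin{equation}
\cL:\cH^s_0(\Omega)\to\cH^{-s}(\Omega)
\end{equation}
be a bounded linear bijection that is symmetric and positive. We do not need
$\cL$ to be local. Write $[f,w]$ for the duality pairing, which is
$\int_\Omega fw$ when $f\in L^2:=L^2(\Omega)$. The energy product and norm are
\begin{equation}
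\langle v,w\rangle:=[\cL v,w],\qquad \|w\|^2:=\langle w,w\rangle .
\end{equation}

\begin{Problem}\label{pb1}
A function $u\in\cH^s_0(\Omega)$ with $\|\cL u\|_{L^2}\leq M$ is observed in
Gaussian white noise of amplitude $\sigma$. Estimate $u$, the error being measured
by $\|\cdot\|$.
\end{Problem}

\begin{Example}
For $s=1$ one may take $\cL=-\operatorname{div}(a\nabla\,\cdot)$, where the
symmetric matrix $a(x)$ is measurable, bounded and uniformly elliptic. Then $u$
need not belong to $\cH^2(\Omega)$, so the prior is not a classical smoothness
condition.
\end{Example}

Section \ref{secgamblets} recalls the definition of gamblets. Section
\ref{secmain} states the theorem, which has two assertions. The first, near
minimax optimality, is proved exactly as stated in \cite{YO}. The second, a bound
on the energy of the estimator, cannot hold in the form printed there, and we
prove its optimal corrected form. Section \ref{seccomp} compares our argument
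with earlier ones, and Section \ref{secproof} contains the proofs.

\section{Gamblets}\label{secgamblets}
\subsection{Pre-Haar measurement functions}
Fix an integer $q\geq1$ and $h,\delta\in(0,1)$. For $1\leq k\leq q$ let
$(\tau_i^{(k)})_{i\in\cI^{(k)}}$ be a partition of $\Omega$ into convex cells
with disjoint interiors, each partition refining the previous one. As in
\cite[Ex.~2.1]{YO}, the cell $\tau_i^{(k)}$ contains a ball
$B(x_i^{(k)},\delta h^k)$ and lies in a ball of radius $h^k/\delta$. Throughout,
$C$ denotes a positive constant, which may change at each occurrence and depends
only on $h$, $s$, $\|\cL\|$, $\|\cL^{-1}\|$, $\Omega$, $d$ and $\delta$.

The functions $\phi_i^{(k)}:=|\tau_i^{(k)}|^{-1/2}1_{\tau_i^{(k)}}$,
$i\in\cI^{(k)}$, are orthonormal in $L^2$. Let $\Phi^{(k)}$ be their span and put
$\Phi^{(0)}:=\{0\}$. Write $P_k$ for the $L^2$-orthogonal projection on
$\Phi^{(k)}$, and $n_k:=\dim\Phi^{(k)}$. Since the volumes of the cells add up to
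$|\Omega|$,
\begin{equation}\label{eqcount}
C^{-1}h^{-dk}\leq n_k\leq Ch^{-dk}\qquad(1\leq k\leq q).
\end{equation}

\subsection{Operator adapted pre-wavelets}
Let $\Psi^{(k)}:=\cL^{-1}\Phi^{(k)}$. These spaces increase with $k$. For
$w\in\cH^s_0(\Omega)$ write $w^{(k)}$ for the
$\langle\cdot,\cdot\rangle$-orthogonal projection of $w$ on $\Psi^{(k)}$. The
identity $\langle\cL^{-1}\phi,w\rangle=[\phi,w]$ shows that
\begin{equation}\label{eqkernel}
w^{(k)}=0\quad\Longleftrightarrow\quad P_kw=0 .
\end{equation}
Thus $P_k:\Psi^{(k)}\to\Phi^{(k)}$ is injective, hence bijective. The pre-wavelet
$\psi_i^{(k)}\in\Psi^{(k)}$ is the preimage of $\phi_i^{(k)}$.

\subsection{Operator adapted wavelets}
The gamblets of level $k$ form a basis $\chi^{(k)}=(\chi_i^{(k)})_i$ of the
$\langle\cdot,\cdot\rangle$-orthogonal complement $\fX^{(k)}$ of $\Psi^{(k-1)}$
in $\Psi^{(k)}$. Their dual functions are
$\phi^{(k),\chi}:=(B^{(k)})^{-1}\cL\chi^{(k)}$, where
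$B^{(k)}_{i,j}:=\langle\chi_i^{(k)},\chi_j^{(k)}\rangle$.\footnote{This agrees
with the matrix formulas $\chi^{(k)}=W^{(k)}\psi^{(k)}$ and
$\phi^{(k),\chi}=(B^{(k)})^{-1}W^{(k)}A^{(k)}\phi^{(k)}$ of \cite[Sec.~2.3]{YO}
(read $W^{(1)}$ as the identity). Indeed $A^{(k)}\phi^{(k)}=\cL\psi^{(k)}$ there,
and the rows of $W^{(k)}$ are a basis of the kernel of
$\pi^{(k-1,k)}=([\phi_i^{(k-1)},\psi_j^{(k)}])_{i,j}$. By \eqref{eqkernel} this
kernel consists of the coordinate vectors of the elements of $\fX^{(k)}$.}
Hence
$[\phi^{(k),\chi},w]\cdot\chi^{(k)}
=\big((B^{(k)})^{-1}\langle\chi^{(k)},w\rangle\big)\cdot\chi^{(k)}$
is the orthogonal projection of $w$ on $\fX^{(k)}$, and the truncated gamblet
expansion is
\begin{equation}\label{eqtrunc}
\sum_{k=1}^l[\phi^{(k),\chi},w]\cdot\chi^{(k)}=w^{(l)}\qquad(0\leq l\leq q).
\end{equation}
Our proofs use only the right-hand side of \eqref{eqtrunc}.

\section{De-noising by truncating the gamblet expansion}\label{secmain}
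\subsection{Near minimax recovery}
The theorem concerns the following finite-dimensional form of Problem \ref{pb1},
which is \cite[Problem 2]{YO}.

\begin{Problem}\label{pb2}
Let $\sigma,M>0$ and
$V_M^{(q)}:=\{u\in\Psi^{(q)}\mid\|\cL u\|_{L^2}\leq M\}$. Let $\zeta$ be the
random element of $\Psi^{(q)}$ whose coordinates $[\phi_i^{(q)},\zeta]$ are
independent with law $\mathcal N(0,\sigma^2)$. Estimate $u\in V_M^{(q)}$ in energy
norm from $\eta=u+\zeta$.
\end{Problem}

The minimax risk of this problem is
\begin{equation}
\cR:=\inf_v\sup_{u\in V_M^{(q)}}\E\big[\|u-v(\eta)\|^2\big],
\end{equation}
where $v$ ranges over all measurable maps $\Psi^{(q)}\to\Psi^{(q)}$. Put
\begin{equation}
a_k:=\sigma^2h^{-(2s+d)k},\quad b_k:=M^2h^{2sk}\quad(1\leq k\leq q),
\qquad a_0:=0,\quad b_{q+1}:=0,
\end{equation}
and let $l^\dagger$ be any minimizer over $l\in\{0,\ldots,q\}$ of
\begin{equation}
\beta_l:=a_l+b_{l+1}.
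\end{equation}
These are the $\beta_l$ and $l^\dagger$ of \cite{YO}, and by \eqref{eqtrunc} the
estimator studied there is $\eta^{(l^\dagger)}$. For $\eps\in(0,1)$ write
\begin{equation}
\rho_\eps:=\sigma h^{-sl^\dagger}\Big(h^{-dl^\dagger/2}+\sqrt{\log(1/\eps)}\Big).
\end{equation}

\begin{Theorem}\label{thmmain}
In Problem \ref{pb2},
\begin{equation}\label{eqminimax}
\sup_{u\in V_M^{(q)}}\E\big[\|u-\eta^{(l^\dagger)}\|^2\big]<C\,\cR .
\end{equation}
If $l^\dagger\neq0$, then for all $u\in V_M^{(q)}$ and $\eps\in(0,1)$,
\begin{equation}\label{eqsmooth}
\Prob\big[\|\eta^{(l^\dagger)}\|\leq\|u\|+C\rho_\eps\big]\geq1-\eps,
\end{equation}
and
\begin{equation}\label{eqrho}
\rho_\eps\leq C\Big(\sigma^{\frac{2s}{4s+d}}M^{\frac{2s+d}{4s+d}}
+\sqrt{\log(1/\eps)}\;\sigma^{\frac{2s+d}{4s+d}}M^{\frac{2s}{4s+d}}\Big).
\end{equation}
\end{Theorem}
\begin{proof}
See Subsections \ref{subineq}--\ref{subsmooth}.
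\end{proof}

\subsection{Smooth recovery}
Inequality \eqref{eqminimax} is \cite[(4.5)]{YO}. In place of
\eqref{eqsmooth} and \eqref{eqrho}, \cite[(4.6)]{YO} asserts that, when
$l^\dagger\neq0$, with probability at least $1-\eps$,
\begin{equation}\label{eqprinted}
\|\eta^{(l^\dagger)}\|\leq\|u\|
+C\sqrt{\log(1/\eps)}\;\sigma^{\frac{2s+d}{4s+d}}M^{\frac{2s+2d}{4s+d}} .
\end{equation}
This is false in general, because the two exponents do not add up to $1$. To see
it, take $u=0$, $\eps=1/2$, and $\sigma/M$ so small that $\beta_1<\beta_0$.
Replace $(\sigma,M)$ by $(\lambda\sigma,\lambda M)$, which does not change
$l^\dagger\neq0$. The median of the left-hand side of \eqref{eqprinted} is a
positive multiple of $\lambda$, while the right-hand side is a multiple of
$\lambda^{1+2d/(4s+d)}$. So \eqref{eqprinted} fails for small $\lambda$.

The next proposition shows that \eqref{eqsmooth} is the best possible
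replacement. It is not used in the proof of Theorem \ref{thmmain}.

\begin{Proposition}\label{propsharp}
If $l^\dagger\neq0$, $u=0$ and $0<\eps\leq1/2$, then
$\Prob\big[\|\eta^{(l^\dagger)}\|>\rho_\eps/C\big]>\eps$. If in addition
$l^\dagger<q$, then the two sides of \eqref{eqrho} agree up to a factor $C$.
\end{Proposition}
\begin{proof}
See Subsection \ref{subsharp}.
\end{proof}

Thus, for $\eps\leq1/2$, if a bound $\|\eta^{(l^\dagger)}\|\leq\|u\|+t$ holds
with probability at least $1-\eps$ for every $u\in V_M^{(q)}$, then
$t\geq\rho_\eps/C$. At these confidence levels, Theorem \ref{thmmain} therefore
implies \eqref{eqprinted}, up to the value of $C$, on every range of parameters
where \eqref{eqprinted} is true.

One such range is $\sigma M\geq1$, $\eps\leq1/2$. Indeed $l^\dagger\neq0$ forces
$\sigma^2\leq\beta_{l^\dagger}\leq\beta_0\leq M^2$, so the second monomial in
\eqref{eqrho} is at most the first, and the monomial in \eqref{eqprinted} is
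$(\sigma M)^{d/(4s+d)}$ times the first.

\section{Comparisons}\label{seccomp}
\subsection{The original proof}
The only earlier proof of \eqref{eqminimax} that we know is that of
\cite[Sec.~6]{YO}. It works with gamblet coefficients and has four parts.
\begin{enumerate}
\item An approximation estimate and two-sided spectral bounds on the matrices
$B^{(k)}$ are quoted from the theory of gamblets.
\item The covariance matrix of the gamblet coefficients of $\zeta$ is compared
with the identity, by an induction over the levels that relies on lemmas from
\cite{OS19}.
\item Truncation at level $l^\dagger$ is compared with every other rule that
keeps a fixed set of coefficients.
\item These rules are compared with arbitrary estimators through auxiliary
models with independent noise, using the minimax results of \cite{DM} and
\cite{Donoho94}.
\end{enumerate}
We prove the two inequalities behind part 1 directly, in Lemma \ref{lemineq}.
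Part 2 disappears, because $\zeta^{(l)}$ depends only on $P_l\zeta$, which is
exactly white.\footnote{This also bypasses a gap. In the notation of \cite{YO},
identity (6.15) there omits the cross term
$-2\,y^{(k-1),T}R^{(k-1,k)}W^{(k),T}z^{(k)}$, which vanishes identically only
when $\pi^{(k-1,k)}A^{(k)}W^{(k),T}=0$.} Parts 3 and 4 are replaced by Lemma
\ref{lemvolume}, which uses no coordinates, so the prior, the loss and the noise
need not be diagonalized. Apart from elementary analysis and probability, the
only result we quote is the Poincar\'e inequality on a convex set.

\subsection{Origin of the ingredients}
The tools are known. Lemma \ref{lemineq} is a form of the Poincar\'e and inverse
Poincar\'e inequalities on which gamblets are built \cite{Owhadi17,OS17,OS19},
and its proof by interpolation and bump functions is standard. The duality
argument for the approximation error in Corollary \ref{corproj} is that of
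\cite{MaP,Owhadi17}. Bounding the risk of a projection estimator by a direct and
an inverse inequality is classical; see for instance \cite{MP}.

Lemma \ref{lemvolume} is, up to its constant, a Gaussian case of the chi-squared
bound of \cite[(8)]{CGZ}, which is a relative of the volume form \cite{DW} of the
Fano method of \cite{IH}. The link between inscribed balls (Bernstein widths) and
minimax risk appears in \cite{DLM}. Our contribution is the observation that
these tools suffice for the whole theorem, together with the sharp form of its
second assertion.

\section{Proof of near minimax recovery}\label{secproof}
\subsection{Poincar\'e and inverse inequalities}\label{subineq}
The norms $\|\cdot\|$ and $\|\cdot\|_{\cH^s}$ on $\cH^s_0(\Omega)$ agree up to a
factor $C$. One direction is the boundedness of $\cL$. The other follows by
duality from
$[f,w]=\langle\cL^{-1}f,w\rangle\leq[f,\cL^{-1}f]^{1/2}\|w\|
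\leq C\|f\|_{\cH^{-s}}\|w\|$.

\begin{Lemma}\label{lemineq}
For $0\leq k\leq q$ and $w\in\cH^s_0(\Omega)$,
\begin{align}
\|w\|_{L^2}&\leq Ch^{sk}\|w\| &&\text{if }P_kw=0,\label{eqpoincare}\\
\|\cL w\|_{L^2}&\leq Ch^{-sk}\|w\| &&\text{if }w\in\Psi^{(k)}.\label{eqinverse}
\end{align}
\end{Lemma}
\begin{proof}
Both claims are immediate for $k=0$, so let $k\geq1$.

On a bounded convex domain $\tau$, every $w\in\cH^1(\tau)$ of mean zero satisfies
$\|w\|_{L^2(\tau)}\leq\pi^{-1}\operatorname{diam}(\tau)\|\nabla w\|_{L^2(\tau)}$
\cite{PW,Bebendorf}. If $P_kw=0$, this applies on every cell of level $k$. Also,
after extending $w$ by zero to $\R^d$, H\"older's inequality gives
$\int|\xi|^2|\hat w|^2\leq(\int|\hat w|^2)^{1-1/s}(\int|\xi|^{2s}|\hat w|^2)^{1/s}$.
Therefore
\[
\|w\|_{L^2}\leq Ch^k\|\nabla w\|_{L^2}\leq Ch^k\|w\|_{L^2}^{1-1/s}\|w\|^{1/s},
\]
which is \eqref{eqpoincare}.

Now let $\cL w=\sum_ic_i\phi_i^{(k)}$. Fix $\theta\in C_c^\infty(B(0,\delta))$
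with $\int\theta=1$, and set
\[
g(x):=\sum_ic_i\,|\tau_i^{(k)}|^{1/2}\,h^{-dk}\,
\theta\big(h^{-k}(x-x_i^{(k)})\big).
\]
The $i$th term is supported in the interior of $\tau_i^{(k)}$. Hence
$[\phi_i^{(k)},g]=c_i$, and by scaling
$\|g\|_{\cH^s}^2\leq C\sum_ic_i^2|\tau_i^{(k)}|h^{-dk-2sk}
\leq Ch^{-2sk}\sum_ic_i^2$. Then \eqref{eqinverse} follows from
\[
\|\cL w\|_{L^2}^2=\sum_ic_i^2=\langle w,g\rangle
\leq Ch^{-sk}\|w\|\,\|\cL w\|_{L^2}.\qedhere
\]
\end{proof}

\begin{Corollary}\label{corproj}
For $0\leq k\leq q$ and $w\in\Psi^{(q)}$,
\begin{equation}\label{eqproj}
\|w-w^{(k)}\|\leq Ch^{sk}\|\cL w\|_{L^2},\qquad
\|w^{(k)}\|\leq Ch^{-sk}\|P_kw\|_{L^2}.
\end{equation}
\end{Corollary}
\begin{proof}
By orthogonality, and because $\cL w^{(k)}\in\Phi^{(k)}$,
\[
\|w-w^{(k)}\|^2=\int_\Omega(\cL w)(w-w^{(k)}),\qquad
\|w^{(k)}\|^2=\int_\Omega(\cL w^{(k)})\,P_kw .
\]
Apply the Cauchy--Schwarz inequality to both integrals. Then use
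\eqref{eqpoincare} for $w-w^{(k)}$, as \eqref{eqkernel} allows, and
\eqref{eqinverse} for $w^{(k)}$.
\end{proof}

\subsection{Bounds on the risk}\label{subrisk}
The coordinates of $P_q\zeta$ in an $L^2$-orthonormal basis of $\Phi^{(q)}$ are
independent $\mathcal N(0,\sigma^2)$ variables. Hence the $L^2$-projection of
$\zeta$ on any $n$-dimensional subspace of $\Phi^{(q)}$ has squared $L^2$ norm
$\sigma^2Q_n$, where $Q_n$ denotes a chi-squared variable with $n$ degrees of
freedom. In particular $\E\|P_l\zeta\|_{L^2}^2=\sigma^2n_l$.

The lower bound on $\cR$ comes from the following lemma.

\begin{Lemma}\label{lemvolume}
Let $X\subset\Psi^{(q)}$ be a subspace of dimension $n\geq1$, let $r>0$, and put
$K:=\{u\in X\mid\|u\|\leq r\}$. If $\|\cL u\|_{L^2}\leq M$ and
$\|u\|_{L^2}^2\leq n\sigma^2$ for all $u\in K$, then $\cR\geq r^2/(32e^2)$.
\end{Lemma}
\begin{proof}
Fix an estimator $v$ and put $t:=r/(4e)$. A $\|\cdot\|$-ball of radius $t$ in
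$\Psi^{(q)}$ meets $X$, if at all, in a ball of radius at most $t$, so it covers
at most a fraction $(4e)^{-n}$ of the volume of $K$. Apply this to the ball
centered at $v(\zeta)$. By Fubini's theorem, there is a $u\in K$ for which the
event $A:=\{\|u-v(\zeta)\|\leq t\}$ has probability at most $(4e)^{-n}$.

The law of $u+\zeta$ has the density
$\Lambda(y)=\exp\big(\sigma^{-2}[P_qu,y]-\tfrac12\sigma^{-2}\|P_qu\|_{L^2}^2\big)$
with respect to the law of $\zeta$, and
$\E[\Lambda(\zeta)^2]=\exp(\sigma^{-2}\|P_qu\|_{L^2}^2)\leq e^n$. By the
Cauchy--Schwarz inequality,
\[
\Prob\big[\|u-v(u+\zeta)\|\leq t\big]=\E[\Lambda(\zeta)1_A]
\leq e^{n/2}(4e)^{-n/2}\leq\tfrac12 .
\]
So the risk of $v$ at $u\in V_M^{(q)}$ is at least $t^2/2$.
\end{proof}

\begin{proof}[Proof of \eqref{eqminimax}]
\emph{Upper bound.} Let $u\in V_M^{(q)}$ and $0\leq l\leq q$. Orthogonality,
\eqref{eqproj} and \eqref{eqcount} give
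\begin{equation}\label{equpper}
\E\|u-\eta^{(l)}\|^2=\|u-u^{(l)}\|^2+\E\|\zeta^{(l)}\|^2
\leq Cb_{l+1}+Ca_l=C\beta_l ,
\end{equation}
where at the endpoints we use $u^{(q)}=u$ and $\zeta^{(0)}=0$.

\emph{Lower bound.} By \eqref{eqcount} and $n_0=0$, there is an integer
$1\leq m\leq C$ such that $n_j\leq n_k/2$ whenever $1\leq k\leq q$ and
$j=\max(k-m,0)$. For such $k$ and $j$, the space
\begin{equation}\label{eqXk}
X_k:=\{u\in\Psi^{(k)}\mid P_ju=0\}
\end{equation}
has dimension $n\geq n_k/2\geq C^{-1}h^{-dk}$. Since $h^{sj}\leq Ch^{sk}$, Lemma
\ref{lemineq} shows that every $u\in X_k$ satisfies
\[
\frac{\|\cL u\|_{L^2}^2}{M^2}\leq C\,\frac{\|u\|^2}{b_k},\qquad
\frac{\|u\|_{L^2}^2}{n\sigma^2}\leq C\,\frac{\|u\|^2}{a_k}.
\]
So Lemma \ref{lemvolume} applies with $r^2=\min(a_k,b_k)/C$, and
\begin{equation}\label{eqlower}
\min(a_k,b_k)\leq C\cR\qquad(1\leq k\leq q).
\end{equation}

\emph{Conclusion.} Let $l$ be the largest $k\in\{1,\ldots,q\}$ with
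$a_k\leq b_k$, or $l=0$ if there is none. Each of $a_l$ and $b_{l+1}$ is then
either zero or one of the minima in \eqref{eqlower}. Hence
$0<\beta_{l^\dagger}\leq\beta_l\leq C\cR$. Together with \eqref{equpper} this
proves \eqref{eqminimax}, the inequality becoming strict when $C$ is doubled.
\end{proof}

\subsection{Proof of smooth recovery}\label{subsmooth}
\begin{proof}[Proof of \eqref{eqsmooth} and \eqref{eqrho}]
Write $l:=l^\dagger\geq1$. By \eqref{eqproj},
\[
\|\eta^{(l)}\|\leq\|u^{(l)}\|+\|\zeta^{(l)}\|
\leq\|u\|+C\sigma h^{-sl}\sqrt{Q_{n_l}} .
\]
Since $\E e^{Q_n/4}=2^{n/2}\leq e^{n/2}$, Markov's inequality gives
$Q_n\leq2n+4\log(1/\eps)$ with probability at least $1-\eps$. With
\eqref{eqcount}, this proves \eqref{eqsmooth}.

Next, $a_l\leq\beta_l\leq\beta_{l-1}\leq h^{2s+d}a_l+b_l$. Thus $a_l\leq Cb_l$,
that is, $h^{-l}\leq C(M/\sigma)^{2/(4s+d)}$. Substituting this in the
definition of $\rho_\eps$ gives \eqref{eqrho}, and completes the proof of
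Theorem \ref{thmmain}.
\end{proof}

\subsection{Optimality of smooth recovery}\label{subsharp}
\begin{proof}[Proof of Proposition \ref{propsharp}]
Write $l:=l^\dagger$. Take $X_l$ and $j$ from \eqref{eqXk}, and put
$n:=\dim X_l\geq C^{-1}h^{-dl}$. Let $f=\cL w$, with $w\in X_l$, be the
$L^2$-projection of $\zeta$ on $\cL X_l\subset\Phi^{(q)}$. Since $w^{(j)}=0$,
\eqref{eqproj} gives $\|w\|\leq Ch^{sl}\|f\|_{L^2}$. Hence
\[
\|f\|_{L^2}^2=[f,\zeta]=\langle w,\zeta^{(l)}\rangle
\leq Ch^{sl}\|f\|_{L^2}\|\zeta^{(l)}\|,
\]
and so $\|\eta^{(l)}\|=\|\zeta^{(l)}\|\geq C^{-1}\sigma h^{-sl}\sqrt{Q_n}$.

For the first claim it now suffices to show that $Q_n$ exceeds each of the
numbers $n/20$ and $\frac12\log(1/\eps)$, and thus the larger one, with
probability greater than $\eps$. For the first number,
\[
\Prob[Q_n\leq n/20]\leq e^{n/5}\,\E e^{-4Q_n}=(e^{1/5}/3)^n<\tfrac12 .
\]
For the second, let $x:=\sqrt{\frac12\log(1/\eps)}$. Using
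$(x+y)^2/2<x^2+y^2$ for $y\neq x$, we get
\[
\Prob[Q_n>x^2]\geq\Prob[Q_1>x^2]
=\sqrt{\frac2\pi}\int_0^\infty e^{-(x+y)^2/2}\,dy
>\frac{e^{-x^2}}{\sqrt2}=\sqrt{\frac\eps2}\geq\eps .
\]

Finally, if $l<q$ then
$b_{l+1}\leq\beta_l\leq\beta_{l+1}\leq a_{l+1}+h^{2s}b_{l+1}$. Thus
$b_{l+1}\leq Ca_{l+1}$, that is, $h^{-l}\geq C^{-1}(M/\sigma)^{2/(4s+d)}$. This
gives the reverse of \eqref{eqrho}.
\end{proof}

\end{document}
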